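# SVRG++ Without the Descent Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Yuan proved that SVRG with doubling epochs minimizes a composite convex finite sum using $O(n\log\frac1\varepsilon+\frac L\varepsilon)$ gradients. We give a simpler proof of their theorem, for the same algorithm and under the same assumptions, with slightly better constants.

The iterates of SVRG do not change when linear terms are moved from the components to the regularizer. One may therefore assume that the components and the regularizer share a minimizer, and the theorem then follows by squaring the update equation. The same computation gives the three theorems of Allen-Zhu and Yuan on sums of non-convex functions, with no case distinction between small and large lower smoothness.

## 1 Introduction

A convergence proof that is short for smooth objectives often grows when a regularizer is added. SVRG is an example. Its original analysis by Johnson and Zhang [5] expands one squared distance, whereas the usual analyses of its proximal versions also track how the objective changes along a random step. In this paper we remove that extra work from the analysis of $\mathtt{SVRG}^{++}$, the method of Allen-Zhu and Yuan [2].

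The problem is

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}=f(x)+\Psi(x)\Big\},\qquad f(x)\stackrel{\rm def}=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

where the $f_i$ are smooth and both $f$ and $\Psi$ are convex. Lasso and $\ell_1$-regularized logistic regression are instances with convex $f_i$. Instances with non-convex $f_i$ arise in principal component analysis.

**Background of SVRG.** Given a current point $x$, a snapshot $w$ and a step length $\eta$, SVRG draws $i\in[n]$ uniformly and computes

$$\xi=\nabla f_i(x)-\nabla f_i(w)+\nabla f(w),\qquad x^+=\arg\min_y\Big\{\frac1{2\eta}\|y-x\|^2+\langle\xi,y\rangle+\Psi(y)\Big\}.\tag{1.2}$$

The snapshot stays fixed during an *epoch*. In $\mathtt{SVRG}^{++}$, each epoch is twice as long as the one before.

**Non-Strongly Convex Objectives.** The main theorem of [2], Theorem 4.1 there, gives an error bound for $\mathtt{SVRG}^{++}$ that halves with every epoch when the $f_i$ are convex.

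Its proof begins with the descent lemma, that is, with the smoothness inequality between $x$ and $x^+$. This produces two error terms,

$$\tfrac L2\|x^+-x\|^2\qquad\text{and}\qquad\langle\xi-\nabla f(x),\,x-x^+\rangle .$$

The second need not have mean zero, because $x^+$ depends on $\xi$. Both are absorbed using a three-point identity and Young's inequality. A variance lemma follows, and the sum over an epoch is rearranged into a potential with three terms.

In our proof neither error term arises. We first reduce to the case where $x^*=0$ and all of $f_1,\dots,f_n,\Psi$ are nonnegative and vanish at $0$. Squaring the optimality condition of (1.2) then gives

$$\mathbb E\big[\Phi(x^+)+2F(x^+)\big]\le\Phi(x)+F(w),\qquad\text{where }\ \Phi(x)=\frac3{2\eta}\|x\|^2-2f(x)\ge0 .$$

The factor $2$ on the left matches the doubling of the epochs, so summing this inequality proves the theorem.

**Sum-of-Non-Convex Objectives.** Theorems 5.1, 6.1 and 7.1 of [2] allow each $f_i$ to have curvature in $[-l,L]$. They rest on two further variance lemmas, one for $l\le L$ and one for $l\ge L$. We replace these by one inequality valid for all $l\ge0$, and recover the three theorems with their original parameters.

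**Roadmap.** Section 2 identifies the ideas we borrow, and Section 3 fixes notation. The main theorem is stated in Section 4, and its entire proof is Appendix A. The non-convex extensions are stated in Sections 5 and 6 and proved in Appendices B and C.

## 2 Other Related Work

Proximal SVRG is due to Xiao and Zhang [10], and growing epochs were used earlier by Mahdavi, Zhang and Jin [7]. The analysis in [10] uses the descent lemma and controls the correlation between $\xi$ and $x^+$ through an auxiliary full-gradient step. The recent exposition by Fareed and Lodhi [3] uses Young's inequality instead, as [2] does. Rodomanov, Jiang and Stich [8] analyze an adaptive version of $\mathtt{SVRG}^{++}$ on bounded domains, and their basic inequality (3.1) also contains both the smoothness term and the correlation term. These two terms occur in every earlier proof of the $\mathtt{SVRG}^{++}$ rate for composite objectives that we know.

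Our second-moment estimate is that of Johnson and Zhang [5], who obtain it by subtracting from $f_i$ its tangent at $x^*$. We apply this subtraction to the whole problem and observe that the algorithm is unaffected. Objectives shifted at the optimum are also used, to design accelerated methods, by Zhou, So and Cheng [11].

Two earlier analyses of proximal stochastic methods avoid the descent lemma, and they are the closest to ours.

- Gorbunov, Hanzely and Richtárik [4] use nonexpansiveness of the proximal map. In our notation, this gives inequality (A.2) without its $\Psi$ term. It controls the Bregman divergence of $f$, which is only part of the objective gap.
- Salim, Condat, Mishchenko and Richtárik [9] split the gap into the Bregman divergences of $f$ and $\Psi$ and retain both, using an identity for Davis–Yin splitting. Inequality (A.2) is an elementary counterpart of their estimates, and the idea of retaining both divergences is not ours.

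The theorems of [9], like that of Khaled et al. [6], assume that the noise obeys a recursion with a fixed contraction rate at every iteration. They do not treat doubling epochs.

Subtracting $f$ from a squared norm, as we do in $\Phi$, is familiar from the view of proximal gradient descent as a Bregman proximal point method [12]. Upper and lower smoothness, and the convexified components used in Appendix B, come from [2]. Accelerated rates in that setting appear in [1].

Our contribution is the combination of the normalization with the potential $\Phi$, which yields the short proof, together with Lemma 5.2. The asymptotic rates are those of [2].

## 3 Notations

The norm $\|\cdot\|$ is Euclidean. Let $L>0$ and $l\ge0$. A differentiable function $h$ is *$L$-upper smooth* and *$l$-lower smooth* if, respectively, the right and left inequalities in

$$-\frac l2\|y-x\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac L2\|y-x\|^2$$

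hold for all $x,y$. It is *$\sigma$-strongly convex* if the middle expression is always at least $\frac\sigma2\|y-x\|^2$. Convex $L$-smooth functions are the case $l=0$.

Throughout, each $f_i$ is $L$-upper smooth, $f$ is convex, and $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We fix a minimizer $x^*$ of $F$ and a starting point $x^\phi$. We take $F(x^\phi)<\infty$, since otherwise the bounds are trivial. The symbol $\mathbb E_i$ denotes expectation over the index in one step (1.2), with $x$ and $w$ fixed. Thus $\mathbb E_i[\xi]=\nabla f(x)$.

We use the first-order optimality condition: if $h$ is differentiable and $y$ minimizes $h+\Psi$, then $-\nabla h(y)\in\partial\Psi(y)$. (Compare $y$ with $y+\tau(u-y)$, use the convexity of $\Psi$, divide by $\tau$ and let $\tau\downarrow0$.)

## 4 $\mathtt{SVRG}^{++}$ for Sum-of-Convex Objectives

The algorithm is unchanged from [2].

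> **Algorithm 1** $\mathtt{SVRG}^{++}(x^\phi,m_0,S,\eta)$
>
> Set $\widetilde x^0=x_0^1=x^\phi$, and write $m_s=2^sm_0$. For $s=1,\dots,S$:
>
> 1. Compute $\nabla f(\widetilde x^{s-1})$.
> 2. For $t=0,\dots,m_s-1$, obtain $x^s_{t+1}$ from step (1.2) with $x=x^s_t$, $w=\widetilde x^{s-1}$ and a fresh random index.
> 3. Set $\widetilde x^s=\frac1{m_s}\sum_{t=1}^{m_s}x_t^s$ and $x_0^{s+1}=x^s_{m_s}$.
>
> Return $\widetilde x^S$.

**Theorem 4.1.** *Let each $f_i$ be convex and $L$-smooth, let $m_0$ and $S$ be positive integers, and let $0<\eta\le\frac1{6L}$. Then Algorithm 1 evaluates at most $Sn+2^{S+2}m_0$ component gradients, and*

$$\mathbb E\big[F(\widetilde x^S)-F(x^*)\big]\le\frac{F(x^\phi)-F(x^*)}{2^S}+\frac{3\|x^\phi-x^*\|^2}{4\eta\,m_0\,2^S}.\tag{4.1}$$

The choice $\eta=\frac1{7L}$ gives Theorem 4.1 of [2]. The explicit bound in their proof has the same second term and twice the first.

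In particular, suppose $\|x^\phi-x^*\|^2\le\Theta$ and $F(x^\phi)-F(x^*)\le\Delta$. The parameters $\eta=\frac1{7L}$, $m_0=L\Theta/\Delta$ and $S=\log_2(\Delta/\varepsilon)$ of [2] give error $O(\varepsilon)$ with $O\big(n\log\frac\Delta\varepsilon+\frac{L\Theta}\varepsilon\big)$ gradients.

**High-Level Techniques.** After normalization, the error is the sum of two nonnegative parts, $f$ and $\Psi$. Up to noise, the gradient half of a step lowers $\|x\|^2$ by a multiple of $f(x)$. The proximal half lowers it by a multiple of $\Psi(x^+)$.

These two gains occur at different points, but there is no need to compare $f(x^+)$ with $f(x)$, because the next step gains $f(x^+)$ anyway. The term $-2f$ in $\Phi$ records this delay of one step. As a result, smoothness is used only through two bounds anchored at the minimizer: $\|\nabla f_i(x)\|^2\le2Lf_i(x)$ and $f(x)\le\frac L2\|x\|^2$.

## 5 SVRG for Sum-of-Non-Convex Objectives: Any Lower Smoothness

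Now let the $f_i$ be possibly non-convex, and let $f$ be strongly convex. The method $\mathtt{SVRG}(x^\phi,m,S,\eta)$ is Algorithm 1 with two changes: every epoch has length $m$, and $x_0^{s+1}=\widetilde x^s$.

**Theorem 5.1.** *Let each $f_i$ be $L$-upper and $l$-lower smooth, and let $f$ be $\sigma$-strongly convex with $\sigma>0$. If $0<\eta L(1+\frac l\sigma)\le\frac1{12}$ and $m\ge\frac4{\sigma\eta}$, then every epoch of $\mathtt{SVRG}$ satisfies*

$$\mathbb E\big[F(\widetilde x^s)-F(x^*)\,\big|\,\widetilde x^{s-1}\big]\le\tfrac12\big(F(\widetilde x^{s-1})-F(x^*)\big).$$

The resulting gradient complexity is $O\big((n+\frac L\sigma+\frac{Ll}{\sigma^2})\log\frac\Delta\varepsilon\big)$. The theorem contains two results of [2], with contraction factor $\frac12$ in place of $\frac34$.

- Their Theorem 5.1 has $l\le L$, $\eta=\min\{\frac1{21L},\frac\sigma{63Ll}\}$ and $m\ge\frac{10}{\sigma\eta}$. Here $\eta L(1+\frac l\sigma)\le\frac4{63}<\frac1{12}$.
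- Their Theorem 6.1 has $l\ge L$, $\eta=\frac\sigma{25Ll}$ and $m\ge\frac4{\sigma\eta}$. Since $\sigma\le L\le l$, here $\eta L(1+\frac l\sigma)\le\frac2{25}<\frac1{12}$.

The only additional ingredient is the following bound, which does not need strong convexity.

**Lemma 5.2.** *If each $f_i$ is $L$-upper and $l$-lower smooth and $f$ is convex, then for every $x$,*

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\big(f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\big)+Ll\,\|x-x^*\|^2 .$$

The corresponding lemmas of [2] contain an additional term of order $l^2$ or $L^2$, which is why two regimes are needed there.

## 6 $\mathtt{SVRG}^{++}_{\mathtt{nc}}$ for Both Settings at Once

Finally, let the $f_i$ be possibly non-convex and let $f$ be merely convex. Put $T=m_1+\dots+m_S$. The method $\mathtt{SVRG}^{++}_{\mathtt{nc}}$ of [2, Section 7] is Algorithm 1 with two changes. The $k$-th step overall has length $\eta_k=\eta\sqrt{T/(2T-k)}$, and the snapshots are $\widetilde x^s=\frac1{m_s}\sum_{t=0}^{m_s-1}x_t^s$.

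**Theorem 6.1.** *Let each $f_i$ be $L$-upper and $l$-lower smooth, and let $f$ be convex. Suppose $\|x^\phi-x^*\|^2\le\Theta$ and $F(x^\phi)-F(x^*)\le\Delta$. If $m_0$ and $S$ are positive integers, $0<\eta\le\frac1{6L}$ and $18\eta^2LlT\le1$, then $\mathtt{SVRG}^{++}_{\mathtt{nc}}$ satisfies*

$$\mathbb E\big[F(\widetilde x^S)-F(x^*)\big]\le2^{-S}\Big(3\Delta+\frac{2\Theta}{\eta m_0}\Big).$$

Theorem 7.1 of [2] takes

$$\eta=\min\Big\{\frac1{13L},\frac\varepsilon{312\sqrt2\,\Theta Ll}\Big\},\qquad m_0=\frac\Theta{\eta\Delta},\qquad S=\log_2\frac\Delta\varepsilon,$$

with $m_0,S\ge1$. Even after rounding $m_0$ and $S$ up, we have $T\le\frac{8\Theta}{\eta\varepsilon}$, so $18\eta^2LlT\le\frac{144}{312\sqrt2}<1$. The error is therefore at most $5\varepsilon$. The gradient complexity is $O(Sn+T)=O\big(n\log\frac\Delta\varepsilon+\frac{L\Theta}\varepsilon+\frac{Ll\Theta^2}{\varepsilon^2}\big)$, as asserted there.

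# Appendix

## A Convergence Analysis for Section 4

We begin with the normalization. It does not require the $f_i$ to be convex, and it applies to all three algorithms.

**Lemma A.1.** *We may assume without loss of generality that*

$$x^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0,\qquad\Psi\ge\Psi(0)=0.\tag{A.1}$$

*Proof.* Translate so that $x^*=0$, and replace $f_i(y)$ and $\Psi(y)$ by

$$f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle\qquad\text{and}\qquad\Psi(y)-\Psi(0)+\langle\nabla f(0),y\rangle .$$

The new $\Psi$ is nonnegative because $-\nabla f(0)\in\partial\Psi(0)$. Convexity and smoothness parameters are preserved, and $F$ becomes $F-F(0)$. In (1.2), $\xi$ becomes $\xi-\nabla f(0)$, so $\langle\xi,y\rangle+\Psi(y)$ changes only by a constant. Hence the iterates are the same. □

We assume (A.1) from now on. Convexity and upper smoothness of $f$ give $0\le f(x)\le\frac L2\|x\|^2$, and $\Psi\ge0$ gives $f\le F$. In particular, for $\eta\le\frac1{6L}$,

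$$\Phi(x)\stackrel{\rm def}=\frac3{2\eta}\|x\|^2-2f(x)\ge0 .$$

**Lemma A.2.** *If each $f_i$ is convex and $\eta\le\frac1{6L}$, then step (1.2) satisfies*

$$\mathbb E_i\big[\Phi(x^+)+2F(x^+)\big]\le\Phi(x)+F(w).$$

*Proof.* The optimality condition of (1.2) reads $x^++\eta g=x-\eta\xi$ for some $g\in\partial\Psi(x^+)$. Since $\Psi$ and $f$ are convex and vanish at $0$, we have $\langle g,x^+\rangle\ge\Psi(x^+)$ and $\langle\nabla f(x),x\rangle\ge f(x)$. Squaring the optimality condition, dropping $\eta^2\|g\|^2$ and averaging over $i$ therefore gives

$$\mathbb E_i\big[\|x^+\|^2+2\eta\Psi(x^+)\big]\le\|x\|^2-2\eta f(x)+\eta^2\,\mathbb E_i\|\xi\|^2.\tag{A.2}$$

Each $f_i$ is nonnegative, by convexity and (A.1). So for every $y$,

$$0\le f_i\big(y-\tfrac1L\nabla f_i(y)\big)\le f_i(y)-\tfrac1{2L}\|\nabla f_i(y)\|^2.\tag{A.3}$$

Consequently,

$$\mathbb E_i\|\xi\|^2\overset{①}\le2\,\mathbb E_i\|\nabla f_i(x)\|^2+2\,\mathbb E_i\|\nabla f_i(w)\|^2\overset{②}\le4L\big(f(x)+f(w)\big).\tag{A.4}$$

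Here ① uses $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ with $b=\nabla f_i(w)-\nabla f(w)$, and the fact that a variance is at most the second moment. Inequality ② is (A.3).

Insert (A.4) into (A.2), multiply by $\frac3{2\eta}$, and use $6\eta L\le1$:

$$\mathbb E_i\Big[\frac3{2\eta}\|x^+\|^2+3\Psi(x^+)\Big]\le\frac3{2\eta}\|x\|^2-3f(x)+f(x)+f(w)\le\Phi(x)+F(w).$$

The expression in brackets equals $\Phi(x^+)+2F(x^+)+\Psi(x^+)$, and $\Psi\ge0$. □

*Proof of Theorem 4.1.* Sum Lemma A.2 over the $m_s$ steps of epoch $s$. By convexity, $2\sum_{t=1}^{m_s}F(x_t^s)\ge2m_sF(\widetilde x^s)=m_{s+1}F(\widetilde x^s)$. Hence

$$\mathbb E\big[\Phi(x_0^{s+1})+m_{s+1}F(\widetilde x^s)\big]\le\mathbb E\big[\Phi(x_0^s)+m_sF(\widetilde x^{s-1})\big].$$

Chaining these inequalities for $s=1,\dots,S$ and using $0\le\Phi\le\frac3{2\eta}\|\cdot\|^2$, we get

$$2^{S+1}m_0\,\mathbb E\big[F(\widetilde x^S)\big]\le\frac3{2\eta}\|x^\phi\|^2+2m_0F(x^\phi),$$

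which is (4.1). Epoch $s$ evaluates $n+2m_s$ component gradients, for a total of at most $Sn+2^{S+2}m_0$. □

## B Convergence Analysis for Section 5

Under (A.1), Lemma 5.2 says that

$$\mathbb E_i\|\nabla f_i(x)\|^2\le G(x)\stackrel{\rm def}=2Lf(x)+Ll\|x\|^2 .$$

The normalization changes neither side of the lemma, so it suffices to prove this form.

*Proof of Lemma 5.2.* The function $f_i+\frac l2\|\cdot\|^2$ is convex and $(L+l)$-upper smooth. Its value and gradient vanish at $0$, so it is nonnegative. The argument of (A.3) gives

$$\|\nabla f_i(x)+lx\|^2\le2(L+l)f_i(x)+(L+l)\,l\,\|x\|^2 .$$

Expand the square, cancel $l^2\|x\|^2$, and average over $i$:

$$\mathbb E_i\|\nabla f_i(x)\|^2\le G(x)+2l\big(f(x)-\langle\nabla f(x),x\rangle\big).$$

The last term is nonpositive because $f$ is convex and $f(0)=0$. □

Neither (A.2) nor inequality ① of (A.4) used convexity of the individual $f_i$ or a bound on $\eta$. Combining them with Lemma 5.2 gives, for every $\eta>0$,

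$$\mathbb E_i\Big[\frac{\|x^+\|^2}{2\eta}+\Psi(x^+)\Big]+f(x)\le\frac{\|x\|^2}{2\eta}+\eta G(x)+\eta G(w).\tag{B.1}$$

*Proof of Theorem 5.1.* Strong convexity gives $\|x\|^2\le\frac2\sigma f(x)$, so $\eta G\le2\eta L(1+\frac l\sigma)f\le\frac16f$. Let $\Gamma(x)=\frac1{2\eta}\|x\|^2-\frac56f(x)$, which is nonnegative because $\eta L\le1$. Since $\Psi\ge0$, inequality (B.1) implies

$$\mathbb E_i\big[\Gamma(x^+)+\tfrac56F(x^+)\big]\le\Gamma(x)+\tfrac16F(w).$$

Condition on $w=\widetilde x^{s-1}$ and sum over epoch $s$. The epoch starts at $w$, where $\Gamma(w)\le\frac1{\sigma\eta}F(w)\le\frac m4F(w)$. By convexity of $F$,

$$\tfrac56m\,\mathbb E\big[F(\widetilde x^s)\,\big|\,w\big]\le\big(\tfrac14+\tfrac16\big)mF(w)=\tfrac5{12}mF(w).\qquad\square$$

## C Convergence Analysis for Section 6

*Proof of Theorem 6.1.* Number the iterates consecutively as $z_0=x^\phi,z_1,\dots,z_T$, and let $\eta_0=\eta/\sqrt2$. For $1\le k\le T$ we have $\eta_k\le\eta$ and

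$$\frac1{2\eta_{k-1}}-\frac1{2\eta_k}=\frac{\sqrt{2T-k+1}-\sqrt{2T-k}}{2\eta\sqrt T}\ge\frac1{4\sqrt2\,\eta T}\ge\frac1{6\eta T}\ge3\eta Ll.\tag{C.1}$$

Define the nonnegative quantities

$$H(x)=F(x)+3\eta Ll\|x\|^2,\qquad V_k=\frac{\|z_k\|^2}{2\eta_k}+\Psi(z_k).$$

The function $H$ is convex, and $\eta_kG\le\frac13H$ because $\eta\le\frac1{6L}$.

Apply (B.1) to step $k$, with step length $\eta_k$ and the current snapshot $w$. Add $\Psi(z_{k-1})+3\eta Ll\|z_{k-1}\|^2$ to both sides and use (C.1). The result is $\mathbb E_i[V_k]+H(z_{k-1})\le V_{k-1}+\frac13H(z_{k-1})+\frac13H(w)$, that is,

$$3\,\mathbb E_i[V_k]+2H(z_{k-1})\le3V_{k-1}+H(w).$$

Let $T_s=m_1+\dots+m_s$, with $T_0=0$. The snapshot $\widetilde x^s$ is the average of the points $z_{k-1}$ for $T_{s-1}<k\le T_s$. Summing over these $k$ and using the convexity of $H$ gives

$$\mathbb E\big[3V_{T_s}+m_{s+1}H(\widetilde x^s)\big]\le\mathbb E\big[3V_{T_{s-1}}+m_sH(\widetilde x^{s-1})\big].$$

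Chaining over $s$ and using $F\le H$, we obtain

$$\mathbb E\big[F(\widetilde x^S)\big]\le2^{-S}\Big(H(x^\phi)+\frac{3V_0}{2m_0}\Big).$$

We have $V_0\le\frac\Theta{\sqrt2\,\eta}+\Delta$. By (C.1) and $T\ge2m_0$, we also have $H(x^\phi)\le\Delta+\frac\Theta{12\eta m_0}$. The expression in parentheses is thus at most $3\Delta+\frac{2\Theta}{\eta m_0}$. □

**Remark C.1.** We have followed the text and proof of [2], where the counter $k$ runs across epochs. Their pseudocode resets it in each epoch. For that version, the reset after epoch $s$ multiplies $V$ by at most $(1-\frac{m_s}{2T})^{-1/2}$. Since $\prod_s(1-\frac{m_s}{2T})\ge1-\sum_s\frac{m_s}{2T}=\frac12$, the same proof gives the bound with an extra factor $\sqrt2$.
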